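# Tracking Problems for Nonlocal Conservation Laws: Uniqueness and Stability of Optimizers for Attainable Targets with a Leading Vehicle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a nonlocal traffic model in which the initial datum, the velocity, and the kernel are all controls, and we ask whether a functional that tracks only the nonlocal term determines them. We assume that the target comes from a reference control, that the observation window contains its leading vehicle, and that its velocity decreases at a power rate near zero density. First, uniqueness is proven in two cases: for arbitrary bounded data if the kernels are analytic at the origin, and against arbitrary competitors if the reference is regular behind a density jump at the leading vehicle. An arbitrarily short observation then determines the velocity on the observed range, and the density and the kernel within reach of the window up to one scalar factor. This factor is one if the whole road is observed. Then, in the second case, a logarithmic stability estimate is proven under a priori bounds and shown to be optimal in general. Finally, a corresponding uniqueness theorem is obtained for tracking the density of a platoon without gaps when the velocity is strictly decreasing.

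**Key words.** nonlocal conservation laws, optimal control, uniqueness of optimizers, blind deconvolution, logarithmic stability

**MSC codes.** 35L65, 35R30, 49J20, 49N45

## 1. Introduction

The nonlocal conservation law
$$
\partial_tq+\partial_x\big(qV(W)\big)=0,\qquad W(t,x)=\int_x^\infty\gamma(y-x)q(t,y)\,dy,\qquad q(0,\cdot)=q_0, \tag{1.1}
$$
describes traffic in which drivers react to the density ahead of them [1]. For nonincreasing $V$ and $\gamma$, its weak solutions are unique and obey a maximum principle [5, 10]. As the kernel concentrates, they converge to the entropy solution of the local law [4, 6, 11].

Optimal control of (1.1) through the initial datum was studied by Friedrich, Herty, and Nocita [7]. Keimer, Pflug, and Rodestock [12] treat $q_0$, $V$, and $\gamma$ as simultaneous controls. They prove that optimizers exist for a class of functionals that includes
$$
(q_0,V,\gamma)\mapsto\|W-W_d\|^2_{L^2(I_T\times I)} \tag{1.2}
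$$
on a space-time window $I_T\times I$. Functionals that involve $W$ but not $q$ are also the ones for which they pass to the singular limit.

This raises a question: *can (1.2) determine all three controls when the target is attainable?* At each time, the functional sees only a convolution of two unknown functions, and a third unknown function governs how this convolution evolves.

We show that the answer is positive under Assumption 2.3. The window must contain the leading vehicle, and $V$ must decrease at a power rate near zero. In addition, either the kernels are analytic at the origin, or the control that generates the target is regular behind a density jump at the leading vehicle. If the whole road is observed on $(0,\tau)$, for any $\tau>0$, the optimizer is then unique except for values of $V$ that the solution never uses (Corollary 3.5). Theorem 3.4 treats bounded windows, and Theorem 3.6 treats tracking of the density. In the case of a jump, an error $\delta$ in the target causes an error of order at most $1/|\log\delta|$ in the identified quantities on the regular stretch, for competitors with a priori bounds (Theorem 3.3). Example 4.1 attains this order.

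We know of no earlier uniqueness theorem for the joint determination of $V$ and $\gamma$ in (1.1), even when $q$ is observed. The closest work is that of Zhao and Yu [16], who fit both numerically to measured densities. For local conservation laws, flux identification is studied in [3, 8, 9], and shocks can hide part of the flux. For aggregation and mean-field equations, identifiability of the kernel is studied in [13, 14]. There, densities are measured and the kernel is not composed with an unknown nonlinearity. Boyd and Chua [2] identify a cascade of convolutions and a nonlinearity, up to scalings and delays, from its response to all inputs. In (1.2) there is a single input, and it is not observed.

Behind the leading vehicle, the nonlocal term is a Volterra convolution. We use this to eliminate the competitor's density, which leaves an identity for a commutator of convolution and transport. The identity forces the kernels to be proportional near the origin. A maximum principle and Titchmarsh's convolution theorem [15] then extend the proportionality. Transport equations for $W$ appear in [4, 6], and the equation for the primitive of $q$ is used in [11].

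## 2. The tracking problems and the dynamics behind the leading vehicle

We begin by stating the problems.

**Definition 2.1 (controls and tracking functionals).** Fix $T,q_{\max}>0$ and nonempty open intervals $I_T\subseteq(0,T)$ and $I\subseteq\mathbb R$. A *control* is an element of $\mathcal Q\times\mathcal V\times\Gamma$, where
$$
\begin{aligned}
\mathcal Q&:=\{q_0\in L^\infty(\mathbb R):0\le q_0\le q_{\max}\},\\
\mathcal V&:=\{V\in W^{1,\infty}([0,q_{\max}]):V'\le0\},\\
\Gamma&:=\{\gamma:[0,\infty)\to[0,\infty)\text{ nonincreasing and right-continuous}:\|\gamma\|_{L^1}=1\}.
\end{aligned}
$$
We fix a *reference* control $(q_0,V,\gamma)$ with solution $q$ and nonlocal term $W$. For a *competitor* $(\tilde q_0,\tilde V,\tilde\gamma)$ with solution $\tilde q$ and nonlocal term $\tilde W$, we set
$$
J_W:=\|\tilde W-W\|^2_{L^2(I_T\times I)},\qquad J_q:=\|\tilde q-q\|^2_{L^2(I_T\times\mathbb R)},\qquad\alpha:=\frac{\tilde\gamma(0)}{\gamma(0)}.
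$$

The optimizers of $J_W$ and $J_q$ are exactly their zeros. The sets above contain all admissible sets of [12, Assumption 2.2]. The next result is known; see [5, 10] and [12, Theorem 2.4 and Lemma 2.5].

**Theorem 2.2 (well-posedness).** For every control, (1.1) has a unique bounded weak solution $q\in C([0,T];L^1_{\rm loc}(\mathbb R))$, and $0\le q\le\|q_0\|_{L^\infty}$. The function $W$ is Lipschitz, with a constant bounded in terms of $q_{\max}$, $\gamma(0)$, and $\|V\|_{L^\infty}$. The density $q(t,\cdot)$ is the push-forward of $q_0$ under the flow of $V(W)$.

The following conditions are in force throughout Sections 2 and 3.

**Assumption 2.3 (the reference control).**

(a) $q_0\ne0$, $b:=\sup\operatorname{supp}q_0<\infty$, and $b+V(0)t\in I$ for all $t\in I_T$.

(b) There are $n\ge1$ and $C_V,w_0>0$ such that $C_V^{-1}w^{n-1}\le-V'(w)\le C_Vw^{n-1}$ for a.e. $w\in(0,w_0)$.

(c) One of the following holds.

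- **(A)** *Arbitrary data.* The kernel $\gamma$ is analytic at the origin, meaning that it equals a convergent power series on some interval $[0,\sigma_1)$. Only competitors whose kernels are analytic at the origin are admitted.
- **(B)** *Arbitrary competitors.* We have $V\in W^{2,\infty}$ and $V'(0)<0$. For some $R>0$, $\gamma\in W^{2,\infty}((0,R))$, and $q_0$ is Lipschitz and bounded away from zero on $(b-R,b)$.

**Remark 2.4 (scope of the assumptions).** Case (A) restricts the kernels only near the origin. It includes exponential and piecewise polynomial kernels, and the data may have vacuum and infinite variation. Case (B) includes $q_0=\chi_{[0,1]}$ with $V(w)=1-w$ and an exponential kernel, which generates one of the targets in [12, Section 4]. Some decrease of $V$ is needed: if $V$ is constant, $W$ is a translate of $W(0,\cdot)$, and only the convolution of the two unknown functions is seen.

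There is no mass ahead of the characteristic starting at $b$, so this characteristic is $b+V(0)t$. From now on, we write all functions in terms of $t$ and the distance behind the leading vehicle,
$$
r:=b+V(0)t-x.
$$
At time $t$, the window contains $0\le r<L(t):=b+V(0)t-\inf I$. We extend kernels by zero, write $*$ for convolution in $r$, and set
$$
g:=V(0)-V,\qquad v:=g(W),\qquad D:=\partial_t+v\,\partial_r,\qquad Q(t,r):=\int_0^rq(t,r')\,dr'.
$$
Then $q_t+(qv)_r=0$, $W=\gamma*q$, and $q=0$ for $r<0$. Moreover, $Q>0$ for $r>0$. The characteristics solve $\dot\xi=v(t,\xi)\ge0$. Their flow is bi-Lipschitz, so a relation that holds a.e. also holds a.e. along almost every characteristic.

Let $\nu$ be the probability measure on $(0,\infty)$ with $\gamma(\sigma)=\gamma(0)\nu((\sigma,\infty))$, and define $\tilde\nu$ likewise. For a locally finite signed measure $\kappa$ on $[0,\infty)$, we introduce the commutator
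$$
\mathcal C[\kappa]:=v\,(\kappa*q)-\kappa*(qv)=\int q(t,r-\sigma)\big(v(t,r)-v(t,r-\sigma)\big)\,\kappa(d\sigma).
$$
The positive constants $c$ and $C$ may change from line to line.

**Lemma 2.5 (convolutions of the solution).** The function $\kappa*Q$ is locally Lipschitz, and a.e.
$$
DQ=0,\qquad D(\kappa*Q)=\mathcal C[\kappa],\qquad W_r=\gamma(0)(q-\nu*q),\qquad DW=-\gamma(0)\,\mathcal C[\nu]. \tag{2.1}
$$
If $(\kappa*Q)(t,\cdot)=0$ on $[0,r]$ for some $t$, then $\kappa=0$ on $[0,r)$.

*Proof.* The identities follow from $Q_r=q$, $Q_t=-qv$, and $W=\gamma(0)(Q-\nu*Q)$.

Titchmarsh's theorem [15] states that $\inf\operatorname{supp}(f_1*f_2)=\inf\operatorname{supp}f_1+\inf\operatorname{supp}f_2$ for nonzero locally integrable functions supported in $[0,\infty)$. We apply it to $\kappa*Q=\kappa([0,\cdot])*q$, using $\inf\operatorname{supp}q(t,\cdot)=0$. ∎

We next describe which values of the velocity are used by the traffic between $0$ and $r$.

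**Lemma 2.6 (range of the nonlocal term).** Let $M(t,r):=\max_{[0,r]}W(t,\cdot)$.

1. Along every characteristic $\xi\ge0$, the function $t\mapsto M(t,\xi(t))$ is nonincreasing.
2. If $d$ is continuous and $q\,d(W)=0$ a.e. on $(t_1,t_2)\times(0,r)$, then $d=0$ on $[0,M(t_1,r)]$.

*Proof.* Since $g$ is Lipschitz and nondecreasing, (2.1) gives $DW\le C(M-W)$. Put $y(t):=e^{Ct}M(t,\xi(t))$. Integrating along the characteristics between $0$ and $\xi$ and taking the supremum yields $y(t)\le y(s)+C\int_s^ty$ for $s<t$. Grönwall's inequality proves the first claim.

For the second, let $\Psi(w):=\int_0^w|d|$. By (2.1), $\partial_r\Psi(W)\le\gamma(0)q|d(W)|=0$ a.e. on the rectangle. As $W(t,0)=0$, the continuous function $\Psi(W)\ge0$ vanishes on its closure. Since $M(t_1,r)>0$, the claim follows. ∎

In case (A), we need the commutator to have a sign near the leading vehicle, however rough $q$ is. For small $r>0$ and a function $k$, write
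$$
Z(\sigma):=1-\frac{v(t,r-\sigma)}{v(t,r)},\qquad\langle\varphi\rangle_k:=\int_0^r\varphi(\sigma)k(\sigma)q(t,r-\sigma)\,d\sigma.
$$
Thus $k*q=\langle1\rangle_k$ and $\mathcal C[k]=v\langle Z\rangle_k$.

**Lemma 2.7 (sign of the commutator).** There is $c_0>0$, depending only on $V$, with the following property. Let $k$ be analytic at the origin and positive for small $\sigma>0$. Then there are $r_0,C>0$ such that, for all $t\in[0,T]$, $0<r\le r_0$, and $|\vartheta|\le c_0$, we have $|Z|\le1$ and
$$
\langle Z\rangle_k\ge c_0\langle1\rangle_k>0,\qquad\langle Z\rangle_{k'}\ge-C\langle1\rangle_k,\qquad\langle Z^2-\vartheta Z\rangle_{k'}\ge-C\langle1\rangle_k. \tag{2.2}
$$
Moreover, $W$ is comparable to $Q$, and $v$ to $Q^n$, for small $r$. In case (A), we also have, a.e. for small $r$,
$$
-CQv\le DW\le0,\qquad|Dv|\le Cv^2. \tag{2.3}
$$

*Proof.* Monotonicity of the kernel gives $\gamma(r)Q\le W\le\gamma(0)Q$. With Assumption 2.3(b), this proves the comparability. It also gives
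$$
W(t,r-\sigma)\le(1+\varepsilon)\frac{Q(t,r-\sigma)}{Q(t,r)}W(t,r),\qquad\varepsilon:=\frac{\gamma(0)}{\gamma(r_0)}-1,
$$
and $\varepsilon\to0$ as $r_0\to0$. Hence $-C\varepsilon\le Z\le1$.

Let $E\subseteq[0,r]$ be the set of $\sigma$ with $Q(t,r-\sigma)\le Q(t,r)/2$. On $E$ we have $W(t,r-\sigma)\le\frac34W(t,r)$, and therefore $Z\ge\theta:=C_V^{-2}(1-(3/4)^n)$. The set $E$ is an interval ending at $r$, and it carries half of the mass of $q(t,r-\sigma)\,d\sigma$. For small $r_0$, we have $k(\sigma)\le2k(\sigma')$ whenever $\sigma\le\sigma'\le r_0$. Consequently $\langle\chi_E\rangle_k\ge\frac13\langle1\rangle_k$, and
$$
\langle Z\rangle_k\ge(\theta/3-C\varepsilon)\langle1\rangle_k.
$$
This proves the first inequality in (2.2) with $c_0:=\theta/4$.

If $k(0)>0$, then $|k'|\le Ck$, which gives the other two. If $k(0)=0$, the first inequality also applies to $k'$. Then $\langle Z\rangle_{k'}>0$, and the Cauchy–Schwarz inequality gives
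$$
\langle Z^2\rangle_{k'}\ge\langle Z\rangle_{k'}^2/\langle1\rangle_{k'}\ge c_0\langle Z\rangle_{k'}.
$$

In case (A), the density of $\nu$ either vanishes near the origin or is a permitted choice of $k$. Thus $0\le\mathcal C[\nu]\le v\,(\nu*q)\le CQv$. Together with (2.1) and $|Dv|\le C_VW^{n-1}|DW|$, this proves (2.3). ∎

In case (B), the difference of two kernels may change sign infinitely often near the origin. An expansion then replaces the sign.

**Lemma 2.8 (expansion at a jump).** Let (B) hold. On $(0,R)$, uniformly in $t$, the functions $q$, $W_r$, and $v_r$ are Lipschitz in $r$, and $q\ge c$, $v\ge cr$, and $|DW|\le Cr^2$. The trace $A(t):=q(t,0+)$ is strictly decreasing, and $W=\gamma(0)Ar+O(r^2)$.

For a locally finite signed measure $\mu$ on $[0,\infty)$, set
$$
m(r):=\mu([0,r]),\qquad\bar m(r):=\frac1r\int_0^rm,\qquad N(r):=\int_{[0,r]}\sigma\,\mu(d\sigma).
$$
Then $N=r(m-\bar m)=r^2\bar m'$, and a.e. for $0<r<R$,
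$$
\mu*q=Am+\int_0^rq_r(t,r-\sigma)m(\sigma)\,d\sigma,\qquad\Big|\mathcal C[\mu]-\frac{Av}{r}N\Big|\le C\int_0^r|N|, \tag{2.4}
$$
where $C$ does not depend on $\mu$.

*Proof.* Along almost every characteristic, $q$ solves
$$
\dot q=-qv_r=-\gamma(0)g'(W)\,q\,(q-\nu*q).
$$
On $(0,R)$, the measure $\nu$ has a Lipschitz density, so $\nu*q$ is Lipschitz in $r$, as is $g'(W)$. Backward characteristics do not leave $(0,R)$. Hence $q$ remains Lipschitz and bounded away from zero there, and $\dot A=-\gamma(0)g'(0)A^2<0$. The assertions about $W$ and $v$ follow from (2.1) and $W\ge(\inf_{(0,R)}q)\int_0^r\gamma$.

The formulas for $N$ and $\mu*q$ are integrations by parts. Finally, $\mathcal C[\mu]=\int_{[0,r]}B\,dN$ with
$$
B(\sigma):=q(t,r-\sigma)\int_0^1v_r(t,r-s\sigma)\,ds.
$$
This function is uniformly Lipschitz, and $B(r)=Av/r$. Another integration by parts proves (2.4). ∎

## 3. Uniqueness and stability of optimizers with respect to $q_0$, $V$, $\gamma$

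### 3.1. Tracking the nonlocal term

Every competitor satisfies
$$
\|\tilde V\|_{W^{1,\infty}}\le C_0,\qquad\tilde\gamma(0)\le C_0,\qquad\tilde\gamma(1/C_0)\ge1/C_0 \tag{3.1}
$$
for some $C_0\ge1$. A single $C_0$ serves for each admissible set in [12], because the kernels there have uniformly bounded heights and uniformly integrable tails. With $\delta_0$ the Dirac measure, we define
$$
U:=\sum_{j\ge0}\tilde\nu^{*j},\qquad\kappa:=U*(\tilde\nu-\nu),\qquad\mu:=\alpha^{-1}(\delta_0+\kappa),\qquad d:=\tilde V-V.
$$
By (3.1), $\int e^{-\sigma}\tilde\nu(d\sigma)\le1-C_0^{-2}(1-e^{-1/C_0})$. Hence, on bounded intervals, the total variations of $U$ and $\mu$ are bounded uniformly over the competitors satisfying (3.1).

The measure $U$ is the convolution inverse of $\delta_0-\tilde\nu$. It follows that $\tilde\gamma*\mu=\gamma$ and that
$$
\kappa=0\text{ on }[0,\sigma)\quad\Longleftrightarrow\quad\tilde\gamma=\alpha\gamma\text{ on }[0,\sigma). \tag{3.2}
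$$
The first step removes the unobserved density $\tilde q$ from the problem. In our coordinates, its velocity is $\tilde v:=V(0)-\tilde V(\tilde W)$.

**Lemma 3.1 (elimination of the competing density).** Let $t_1\in I_T$, $0<R<L(t_1)$, and $C_0\ge1$. There are $t_2\in I_T$ with $t_2>t_1$, and $C>0$, with the following property. If a competitor satisfies (3.1) and $|\tilde W-W|\le\delta$ on the window, then there is a Lipschitz function $\tilde Q$ on $[t_1,t_2]\times(-\infty,R]$ with $0\le\tilde Q_r\le q_{\max}$, $\tilde Q_r=\tilde q$ for $r>0$, and
$$
\tilde Q_t+\tilde v\tilde Q_r=0,\qquad|\tilde Q-\mu*Q|\le C\delta,\qquad W\le C_0\tilde Q+2\delta. \tag{3.3}
$$
If $\delta=0$, then a.e. on $(t_1,t_2)\times(0,R)$,
$$
\alpha\tilde q=q+\kappa*q,\qquad(q+\kappa*q)\,d(W)=\mathcal C[\kappa]. \tag{3.4}
$$

*Proof.* Choose $r_1>0$ and $t_2$ such that $[t_1,t_2]\times[-2r_1,R]$ lies in the window and $(t_2-t_1)(|V(0)|+C_0)<r_1$. The competitor's characteristic $\tilde\xi$ with $\tilde\xi(t_1)=-r_1$ then stays in $(-2r_1,0)$. Let $\tilde Q$ be the primitive of $\tilde q\chi_{\{r>\tilde\xi(t)\}}$ that vanishes for $r\le\tilde\xi(t)$. Conservation of mass between characteristics gives the transport equation.

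Since $\tilde\gamma$ is nonincreasing, the discarded mass contributes at most $\tilde W(t,\tilde\xi(t))\le\delta$ to $\tilde W(t,r)$ for $r\ge\tilde\xi(t)$. Thus
$$
\big|\tilde\gamma(0)(\tilde Q-\tilde\nu*\tilde Q)-W\big|\le2\delta\qquad\text{for }r\le R,
$$
and the left-hand side vanishes for $r\le-2r_1$. This gives the last inequality in (3.3). Convolution with $U/\tilde\gamma(0)$ gives the other one.

For $\delta=0$, we have $\alpha\tilde Q=Q+\kappa*Q$ and $D\tilde Q=(v-\tilde v)\tilde q=d(W)\tilde q$. Now (2.1) yields (3.4). ∎

For analytic kernels, identity (3.4) is incompatible with the spreading of the leading vehicles unless $\kappa$ vanishes near the origin.

**Proposition 3.2 (analytic kernels near the origin).** In case (A), if $J_W=0$, then $\kappa=0$ on a neighborhood of the origin.

*Proof.* Near the origin, $\nu$ and $\tilde\nu$ have analytic densities. The series defining $\kappa$ converges uniformly on a complex disk, its $j$th term being bounded by $C^{j+1}|\sigma|^j/j!$. So $\kappa$ has an analytic density there too.

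Suppose that this density is not zero, and let $s\in\{-1,1\}$ be its sign for small $\sigma>0$. We work on $G:=(t_1,t_2)\times(0,r_0)$, with $t_1,t_2$ from Lemma 3.1 and $r_0$ small. Put
$$
k:=s\kappa,\qquad f:=sd,\qquad h:=k*q,\qquad F:=\mathcal C[k],\qquad p:=q+sh=\alpha\tilde q\ge0.
$$
By (3.4) and Lemma 2.7,
$$
p\,f(W)=F,\qquad0<c_0vh\le F\le vh,\qquad h\le CQ. \tag{3.5}
$$

*Step 1: regularity.* We convolve $q_t+(qv)_r=0$ and $(qv)_t+(qv^2)_r=q\,Dv$ with $k$, and use $\partial_r(k*u)=k(0)u+k'*u$. This shows that $h$ and $F$ are Lipschitz on $G$ and that
$$
\begin{gathered}
Dh=v\langle Z\rangle_{k'},\qquad F_r=v_rh+v\langle Z\rangle_{k'},\\
DF=v^2\langle Z^2\rangle_{k'}+h\,Dv-k*(q\,Dv).
\end{gathered}\tag{3.6}
$$
Since $p$ is bounded, (3.5) and continuity give $f(W)\ge F/\|p\|_{L^\infty}>0$ everywhere on $G$. Hence $p=F/f(W)$ and $q=p-sh$ have locally Lipschitz representatives, and $Dq=-qv_r$ a.e.

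*Step 2: differentiation along characteristics.* Let $Y:=p/Q$, and consider the open set $\Omega:=\{Y>\Lambda\}\subseteq G$ for a large constant $\Lambda$. The constants below do not depend on $\Lambda$. Because $h+\nu*q\le CQ$, we have a.e. on $\Omega$
$$
\tfrac12p\le q\le2p,\qquad W_r\ge cp,\qquad v_r\ge cvY,\qquad\frac{f(W)}v\le\frac hp\le\frac C\Lambda\le c_0.
$$
As $W_r>0$, preimages of null sets under $W$ are null in $\Omega$. The chain rule therefore applies a.e. to $f(W)$ and $g(W)$.

We apply $D$ to $p\,f(W)=F$. With $\vartheta:=sf(W)/v$, formula (3.6) gives
$$
p\,f'(W)\,DW=f(W)\,qv_r+v^2\langle Z^2-\vartheta Z\rangle_{k'}+h\,Dv-k*(q\,Dv).
$$
By (2.2), (2.3), and $|Z|\le1$, the last three terms sum to at least $-Cv^2h\ge-CvF$. Dividing by $F=p\,f(W)$, we find for large $\Lambda$ that
$$
\frac{f'(W)}{f(W)}\,DW\ge\tfrac12v_r-Cv\ge cvY.
$$
Since $-CQv\le DW\le0$, this forces $f'(W)/f(W)\le-cY/Q$. Multiplying by $W_r\ge cp$ gives
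$$
\partial_r\log f(W)\le-cY^2\qquad\text{a.e. on }\Omega.
$$

*Step 3: blow-up in space.* On $\Omega$, (3.6) and (2.2) give $F_r\ge-CF$, and we have $Q_r/Q\le2Y$. Since $Y=F/(f(W)Q)$,
$$
\partial_r\log Y\ge cY^2-2Y-C.
$$
For large $\Lambda$, it follows that $\partial_r(Y^{-2})\le-c$ a.e. on $\Omega$.

Fix a time at which this holds for a.e. $r$. The function $Y$ is unbounded as $r\to0$, because $Y\ge\partial_r\log Q-C$ and $Q(t,0)=0$. Choose $r_1<r_0/2$ with $Y(r_1)>\Lambda$ and $Y(r_1)^{-2}<cr_0/2$. The differential inequality keeps $Y$ above $\Lambda$ on $(r_1,r_0)$. It then makes $Y^{-2}$ negative before $r_0$, a contradiction. ∎

In case (B), we compare (3.4) at two different times. This comparison is quantitative.

**Theorem 3.3 (logarithmic stability).** Let (B) hold with the length $R$, let $t_1\in I_T$ satisfy $R<L(t_1)$, and let $C_0\ge1$. There are $C,\delta_*>0$ such that every competitor satisfying (3.1) and $J_W\le\delta^2$, with $0<\delta\le\delta_*$, admits a number $a\in[1/C,C]$ for which
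$$
\|\tilde V-V\|_{L^\infty(0,M(t_1,R))}+\|a\tilde\gamma-\gamma\|_{L^1(0,R)}+\sup_{0\le r\le R}\Big|\int_0^r(\tilde q-aq)(t_1,r')\,dr'\Big|\le\frac C{|\log\delta|}.
$$

*Proof.* The function $\tilde W-W$ is uniformly Lipschitz, so its supremum over the window is at most $C\delta^{1/2}$. Renaming this bound changes $|\log\delta|$ only by a bounded factor. We may therefore assume $|\tilde W-W|\le\delta$ and apply Lemma 3.1. Put
$$
\lambda:=\delta^{1/3},\qquad\varepsilon:=1/|\log\delta|.
$$

*Step 1: an approximate form of (3.4).* Let $\rho$ be a standard nonnegative mollifier supported in $[0,\lambda]$, and let $E:=\rho*(\tilde Q-\mu*Q)$. Then $E=O(\lambda^3)$ and $E_r=O(\lambda^2)$. The identity $Q_{tt}=(qv^2)_r-q\,Dv$ and its analogue for $\tilde Q$ give $E_{tt}=O(1/\lambda)$. Taylor's formula with time step $\lambda^2$ then yields $E_t=O(\lambda)$.

Since $\tilde v$ is Lipschitz and equals $v-d(W)+O(\delta)$, (3.3) implies
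$$
\big(\partial_t+(v-d(W))\partial_r\big)(\rho*\tilde Q)=O(\lambda).
$$
With $\mu^\lambda:=\rho*\mu$, we conclude that
$$
(\mu^\lambda*q)\,d(W)=\mathcal C[\mu^\lambda]+O(\lambda)\qquad\text{on }[t_1,t_2]\times[0,R]. \tag{3.7}
$$
All terms are continuous, so this holds at every point.

Let $m,\bar m,N$ be associated with $\mu^\lambda$ as in Lemma 2.8, and set $N^*(r):=\max_{[0,r]}|N|$. We have $|m|\le C$. By (3.3),
$$
Ar\bar m+O(r^2)=m*q=\mu^\lambda*Q\ge cr-C\lambda.
$$
Hence there are $c_1,r_0>0$ such that, for small $\delta$,
$$
\bar m\ge2c_1\qquad\text{on }[\lambda^{3/4},r_0].
$$

*Step 2: choice of a starting scale.* By Fubini's theorem,
$$
\int_0^R\frac{N^*(r)}{r^2}\,dr\le\int_0^R\frac1{r^2}\int_0^r\sigma\,|\mu^\lambda|(d\sigma)\,dr\le|\mu^\lambda|([0,R])\le C.
$$
So there is $r_*\in[\lambda^{1/2},\lambda^{1/4}]$ with $N^*(r_*)\le C\varepsilon r_*$.

*Step 3: from $r_*$ to $r_0$.* Write $W_i:=W(t_i,\cdot)$ for $i=1,2$. For small $r_0$, these functions increase on $[0,r_0]$. Since $A(t_2)<A(t_1)$, the map $\Phi:=W_1^{-1}\circ W_2$ satisfies
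$$
\theta_0r\le\Phi(r)\le\theta_1r
$$
there, with fixed $0<\theta_0<\theta_1<1$.

Let $r^\sharp\le r_0$ be maximal such that $|N(r)|\le c_1r$ on $[\theta_0r_*,r^\sharp]$. By Step 2, $r^\sharp\ge r_*$ for small $\delta$. On this interval, $m=\bar m+N/r\ge c_1$, so $\mu^\lambda*q=Am(1+O(r))$. With $\psi:=d/g$, formulas (3.7) and (2.4) give
$$
\psi(W_i(r))=\frac{N(r)}{r\,m(r)}+O\Big(N^*(r)+\frac\lambda r\Big),\qquad i=1,2. \tag{3.8}
$$
The leading term is the same at both times. Therefore
$$
\big|\psi(W_1(r))-\psi(W_1(\Phi(r)))\big|\le C\big(N^*(r)+\lambda/r\big).
$$

Let $S$ be the maximum of $N^*(r)/r$ on $[r_*,r^\sharp]$. Starting at any point of this interval, we iterate $\Phi$ until we reach $[\theta_0r_*,r_*]$, where (3.8) gives $|\psi(W_1)|\le C\varepsilon$. The errors are bounded by two geometric series, so
$$
|\psi(W_1(r))|\le C(\varepsilon+r_0S+\lambda/r_*)\le C(\varepsilon+r_0S).
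$$
Inserting this into (3.8) yields $S\le C\varepsilon+Cr_0S$. The constants do not grow when $r_0$ is reduced. For a sufficiently small fixed $r_0$, we thus have $S\le C\varepsilon$, and maximality gives $r^\sharp=r_0$. Since $d$ is Lipschitz and $r_*\le\varepsilon$, we have shown that
$$
N^*(r)\le C\varepsilon r\ \text{ on }[r_*,r_0],\qquad|d|\le C\varepsilon\ \text{ on }[0,W_1(r_0)]. \tag{3.9}
$$

*Step 4: from $r_0$ to $R$.* Put $a:=\bar m(r_0)\in[2c_1,C]$. Suppose that $N^*(\sigma)\le C\varepsilon$ for some $\sigma\in[r_0,R]$. From (3.9), $\bar m'=N/r^2$, and $m=\bar m+N/r$, we obtain $|m-a|\le C\varepsilon(1+|\log(r/r_0)|)$ on $[r_*,\sigma]$. Hence
$$
\|m-a\|_{L^1(0,\sigma)}+\max_{[r_0,\sigma]}|m-a|\le C\varepsilon. \tag{3.10}
$$
By (2.4), $\mu^\lambda*q=aq+O(\varepsilon)\ge c$ and $|\mathcal C[\mu^\lambda]|\le C\varepsilon$ on $[r_0,\sigma]$. Using (3.7) at time $t_1$ together with (3.9), we get
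$$
|d|\le C\varepsilon\qquad\text{on }[0,M(t_1,\sigma)]. \tag{3.11}
$$

Let $\xi$ be the characteristic through $(t_1,\sigma)$, and let $\sigma':=\min\{R,\xi(t_2)\}$. By Lemma 2.6, $|d(W_2)|\le C\varepsilon$ on $[0,\sigma']$. Now (3.7) and (2.4) at time $t_2$ give $|N(r)|\le C\varepsilon+C\int_0^r|N|$ on that interval. Thus $N^*(\sigma')\le C\varepsilon$.

Since $v\ge cr_0$ on $[r_0,R]$, we reach $R$ after a bounded number of such steps. So (3.10) and (3.11) hold with $\sigma=R$, which proves the estimate for the velocity.

Finally, $\gamma=\tilde\gamma*\mu$ gives
$$
\rho*\gamma-a\tilde\gamma=\tilde\gamma(0)(\delta_0-\tilde\nu)*\big((m-a)\chi_{[0,\infty)}\big),
$$
and $\|\rho*\gamma-\gamma\|_{L^1}\le C\lambda$. Also, $\tilde Q=m*q+O(\lambda)$. The other two estimates therefore follow from (3.10). ∎

Theorem 3.3 gives a convergence rate for optimizers with perturbed targets. Suppose that $\|W_d-W\|_{L^2(I_T\times I)}\le\delta/2$, and minimize (1.2) over a set that contains the reference and satisfies (3.1). Then every optimizer has $J_W\le\delta^2$.

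We can now prove the main result.

**Theorem 3.4 (uniqueness for tracking of $W$).** Let Assumption 2.3 hold, in case (A) or (B), and put $L:=\sup_{t\in I_T}L(t)$. Every optimizer of $J_W$ satisfies
$$
\tilde V=V\ \text{ on }W(I_T\times I),\qquad\tilde\gamma=\alpha\gamma\ \text{ on }[0,L),\qquad\tilde q=q/\alpha\ \text{ on the window}.
$$
If $L=\infty$, or if $\gamma$ vanishes at some point of $[0,L)$, then $\alpha=1$ and $\tilde\gamma=\gamma$ everywhere.

*Proof.* Let $\sigma_0:=\inf\operatorname{supp}\kappa\in[0,\infty]$. In case (A), Proposition 3.2 gives $\sigma_0>0$. In case (B), we reduce $R$ if necessary and let $\delta\to0$ in Theorem 3.3. The kernels are then proportional on $[0,R)$, so (3.2) again gives $\sigma_0>0$.

Suppose that $\sigma_0<L(t_1)$ for some $t_1\in I_T$. We apply Lemma 3.1 with $\delta=0$ and a length $R'\in(\sigma_0,L(t_1))$. For $r<\sigma_0$, identity (3.4) reads $q\,d(W)=0$. By Lemma 2.6,
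$$
d=0\qquad\text{on }[0,M(t_1,\sigma_0)].
$$

Let $\xi$ be the characteristic through $(t_1,\sigma_0)$, and reduce $t_2$ so that $\xi(t_2)<R'$. By Lemma 2.6, $d(W)=0$ for $t_1\le t\le t_2$ and $0\le r\le\xi(t)$. In this region, (3.4) and (2.1) give $D(\kappa*Q)=0$. At time $t_1$, the function $\kappa*Q$ vanishes on $[0,\sigma_0]$. Hence, at time $t_2$, it vanishes on $[0,\xi(t_2)]$.

Lemma 2.5 now gives $\xi(t_2)\le\sigma_0$. Thus $\xi$ is constant on $[t_1,t_2]$. Since $g(w)>0$ for $w>0$, this means that $W=\tilde W=0$ at $(t_1,\sigma_0)$. At this point, $\alpha\tilde Q=Q>0$, $W\ge\gamma(\sigma_0)Q$, and $\tilde W\ge\tilde\gamma(\sigma_0)\tilde Q$. So both kernels vanish on $[\sigma_0,\infty)$. By (3.2), $\tilde\gamma=\alpha\gamma$ everywhere and $\kappa=0$, contradicting $\sigma_0<\infty$.

Therefore $\sigma_0\ge L$, which is the assertion about the kernels. For every $t_1\in I_T$ and $R'<L(t_1)$, Lemmas 3.1 and 2.6 now give $\alpha\tilde q(t_1,\cdot)=q(t_1,\cdot)$ on $(0,R')$ and $d=0$ on $[0,M(t_1,R')]$. In the part of the window with $r<0$, we have $\tilde W=0$ and hence $\tilde q=0$.

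Under either of the last two conditions, the kernels are proportional on $[0,\infty)$. Both have integral one, so $\alpha=1$. ∎

The factor $\alpha$ reflects the invariance of $\gamma*q$ under $(\gamma,q)\mapsto(\alpha\gamma,q/\alpha)$. On the whole road, we obtain the exact set of optimizers.

**Corollary 3.5 (the set of optimizers).** Let Assumption 2.3 hold with $I=\mathbb R$ and $I_T=(0,\tau)$. The optimizers of $J_W$ are exactly the controls $(q_0,\tilde V,\gamma)$ with $\tilde V=V$ on $[0,\sup W(0,\cdot)]$.

*Proof.* Necessity follows from Theorem 3.4 and continuity at $t=0$. Conversely, Lemma 2.6 gives $W\le\sup W(0,\cdot)$. So $q$ solves (1.1) for each such control, and Theorem 2.2 gives $\tilde q=q$. ∎

### 3.2. Tracking the density

If $q$ is observed instead of $W$, the velocity field is visible only where there is traffic. We therefore consider a leading platoon without gaps.

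**Theorem 3.6 (uniqueness for tracking of $q$).** Let Assumption 2.3 hold with $I=\mathbb R$. Suppose that $V$ is strictly decreasing and that $q_0>0$ a.e. on $(b-\ell_0,b)$ for some $\ell_0>0$. Let $\ell$ be the characteristic with $\ell(0)=\ell_0$, and let
$$
P:=\{(t,r):t\in I_T,\ 0\le r\le\ell(t)\}.
$$
Then every optimizer of $J_q$ satisfies
$$
\tilde\gamma=\alpha\gamma\ \text{ on }[0,\ell(\sup I_T)),\qquad\tilde V(\alpha w)=V(w)\ \text{ for }w\in W(P). \tag{3.12}
$$
If $\inf I_T=0$ and $q_0$ vanishes outside $(b-\ell_0,b)$, then (3.12) and $\tilde q_0=q_0$ characterize the optimizers.

*Proof.* Subtracting the two conservation laws shows that $q(v-\tilde v)$ does not depend on $r$. It vanishes for $r<0$, and $q>0$ a.e. on $P$. In this proof, we put $\kappa:=\gamma(0)(\nu-\tilde\nu)$, for which (3.2) also holds. Then
$$
V(W)=\tilde V(\alpha\hat W)\ \text{ on }P,\qquad\hat W:=\tilde W/\alpha=W+\kappa*Q. \tag{3.13}
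$$

*Step 1: near the origin.* For small $r>0$, Assumption 2.3(b) and (3.13) show that $W$ is a locally Lipschitz function of $\hat W$. Their gradients are therefore linearly dependent a.e., that is, $W_r\,D\hat W=\hat W_r\,DW$. By (2.1),
$$
W_r\,\mathcal C[\kappa]=(\kappa*q)\,DW. \tag{3.14}
$$

In case (A), suppose that $\kappa$ does not vanish near the origin. Lemma 2.7 gives $|\mathcal C[\kappa]|\ge c_0v|\kappa*q|>0$ and $|DW|\le CWv$. Then (3.14) implies $|W_r|\le CW$. Since $W(t,0)=0$, Grönwall's inequality gives $W=0$ for small $r$, which is false.

In case (B), let $m,\bar m,N$ be associated with $\kappa$, and put $m^*(r):=\|m\|_{L^\infty(0,r)}$. For small $r$, Lemma 2.8 gives $W_r\ge c$, $|DW|\le Cr^2$, and $|\kappa*q|\le Cm^*$. Together with (3.14), (2.4), and $|N|\le2rm^*$, this yields $|N|\le Cr^2m^*$. Since $\kappa$ has no atom at zero, $\bar m(0+)=0$. The relations $\bar m'=N/r^2$ and $m=\bar m+N/r$ now give $m^*(r)\le Crm^*(r)$, so $m=0$ near the origin.

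In both cases, $\sigma_0:=\inf\operatorname{supp}\kappa>0$.

*Step 2: continuation.* Suppose that $\sigma_0<\ell(t_1)$ for some $t_1\in I_T$, and put $\bar w:=M(t_1,\sigma_0)$. By (3.13), $\tilde V(\alpha w)=V(w)$ on $[0,\bar w]$. Let $\xi$ be the characteristic through $(t_1,\sigma_0)$, take $t_2>t_1$ in $I_T$, and set
$$
G:=\{t_1<t<t_2,\ 0<r<\xi(t)\}\subseteq P.
$$
By Lemma 2.6, $W\le\bar w$ on $G$. The nonincreasing function $\tilde V(\alpha\,\cdot)$ is strictly decreasing on $[0,\bar w]$. So (3.13) forces $\hat W=W$ at all points of $G$ where $W<\bar w$.

We claim that $\Sigma:=G\cap\{W=\bar w\}$ is a null set. Almost everywhere on $\Sigma$ we have $W_r=DW=0$, so $q=\nu*q$ and $\mathcal C[\nu]=0$ there. The integrand of $\mathcal C[\nu]$ is nonnegative at these points. It is positive unless $q(t,r-\sigma)=0$ or $(t,r-\sigma)\in\Sigma$. Hence $u:=q\chi_\Sigma$ satisfies $u\le\nu*u$ a.e. Integrating against $e^{-r}\,dr\,dt$ and using $\int e^{-\sigma}\nu(d\sigma)<1$ gives $u=0$, which proves the claim.

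By continuity, $\kappa*Q=0$ on the closure of $G$. Lemma 2.5 gives $\xi(t_2)\le\sigma_0$. This is impossible, because $q>0$ a.e. on $P$ implies $v(t_1,\sigma_0)>0$. Thus $\sigma_0\ge\ell(\sup I_T)$, and (3.12) follows from (3.2) and (3.13).

Under the last hypotheses, $\tilde q_0=q_0$ is necessary by continuity in time. Conversely, (3.12) makes $q$ a solution of the competitor's equation on $I_T$, and Theorem 2.2 applies. ∎

**Remark 3.7 (comparison with the singular limit).** Let $q_0=\chi_{[0,1]}$. For short times, the local entropy solution depends only on the concave and convex envelopes of $w\mapsto wV(w)$ on $[0,1]$. Velocities with the same envelopes therefore cannot be distinguished. For the exponential kernel of any width $\eta>0$, Corollary 3.5 determines every $V$ satisfying Assumption 2.3(b) on all of $[0,1-e^{-1/\eta}]$. This includes values that the local solution hides in shocks.

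## 4. Examples and counterexamples

The first example shows that the rate in Theorem 3.3 cannot be improved in general.

**Example 4.1 (the logarithm is attained).** Let $q_{\max}=1$, $b=0$, $I_T=(0,\frac14)$, and $I=(-\frac14,\frac12)$. For $\beta\in[0,\frac12]$, consider the control
$$
\gamma^\beta(\sigma):=k_\beta\min\{\sigma^{-\beta},2\}\chi_{[0,1)}(\sigma),\qquad V^\beta(w):=1-\frac w{1+\beta},\qquad q_0^\beta:=\frac{r^\beta\chi_{(0,1)}(r)}{2k_\beta B_\beta}.
$$
Here $k_\beta\in[\frac12,1]$ normalizes the kernel, and
$$
B_\beta:=\int_0^1s^{-\beta}(1-s)^\beta\,ds=\frac{\pi\beta}{\sin\pi\beta}\ge1,
$$
with $B_0=1$. All these controls satisfy (3.1) with $C_0=2$. The reference is the one with $\beta=0$, which satisfies (B). The window lies in $\{r<\frac12\}$.

For $0<r<1$, put
$$
p(t,r):=\frac{r^\beta}{(2+t)k_\beta B_\beta},\qquad\omega(t,r):=\frac r{2+t}.
$$
Direct computation gives
$$
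(k_\beta\sigma^{-\beta})*p=\omega,\qquad p_t+\Big(\frac{p\,\omega}{1+\beta}\Big)_r=0.
$$
Thus, without truncation of the kernel, every $\beta$ would produce the same nonlocal term $\omega$. The truncation changes the kernel by at most $4e_\beta$ in $L^1(0,1)$, where $e_\beta:=2^{-1/\beta}$ and $e_0:=0$.

To estimate its effect, let $\xi(t,y)$ be the flow of the actual solution $q^\beta$. Let $\zeta(t,y):=y(1+t/2)^{1/(1+\beta)}$ be the flow transporting $p$, and set
$$
\Delta(t):=\max_{0\le y\le1/2}|\xi(t,y)-\zeta(t,y)|.
$$
Both flows transport the same initial mass, and $q^\beta\le1$. So the primitives of $q^\beta$ and $p$ differ by at most $\Delta$ on $[0,\zeta(t,\frac12)]$. This interval contains $[0,\frac12]$ and lies in $[0,1)$. On it,
$$
|W^\beta-\omega|\le4\Delta+4e_\beta.
$$
Since $|W^\beta_r|\le2$, we obtain $\Delta(t)\le\int_0^t(6\Delta+4e_\beta)$, and hence $\Delta\le Ce_\beta$.

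It follows that $W^0=\omega$ for $0\le r\le\frac12$, and that
$$
\|W^\beta-W^0\|_{L^2(I_T\times I)}\le\delta_\beta:=C2^{-1/\beta},\qquad V^\beta(w)-V^0(w)=\frac{\beta w}{1+\beta}.
$$
As $\beta\to0$, the error in the velocity is of exact order $1/|\log\delta_\beta|$. Each of these controls is an optimizer for the perturbed target $W^\beta$.

The next example shows that Assumption 2.3(a) cannot simply be omitted.

**Example 4.2 (no leading vehicle).** Let $q_{\max}=1$, and let $W(x)$ be an increasing solution of $W'=(W-\frac14)(\frac34-W)$. For $0<\eta\le1$, the polynomial
$$
P_\eta(w):=w-\eta(w-\tfrac14)(\tfrac34-w)
$$
maps $[\frac14,\frac34]$ increasingly onto itself. Choose $\gamma(\sigma)=\eta^{-1}e^{-\sigma/\eta}$, $q_0=P_\eta(W)$, and any $V\in\mathcal V$ that equals $1/P_\eta$ on $[\frac14,\frac34]$.

Since $q_0=W-\eta W'$, the nonlocal term of $q_0$ is $W$. The flux $q_0V(W)$ equals one, so the solution is stationary. These controls all have the same nonlocal term everywhere and at all times, although each of their three components depends on $\eta$.

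Finally, the time interval in Theorem 3.6 cannot be replaced by the final time, even if the initial datum is known.

**Example 4.3 (final-time tracking).** Let $q_{\max}\ge1$ and $q_0=\chi_{[0,1]}$, and let $V$ and $\gamma$ be arbitrary. Denote the flow in the variable $r$ by $\xi(t,y)$. Since $q\le1$, the Lipschitz function $y\mapsto\xi(T,y)-y$ is nondecreasing on $[0,1]$. For any $H>\xi(T,1)$, set
$$
\tilde\gamma:=\tfrac1H\chi_{[0,H)},\qquad\tilde V(w):=V(0)-\frac{\xi(T,Hw)-Hw}T\quad\text{for }0\le w\le\tfrac1H,
$$
and continue $\tilde V$ as a constant.

As long as the platoon is shorter than $H$, the vehicle labeled $y$ sees $\tilde W=y/H$. Its trajectory is therefore $y+\frac tT(\xi(T,y)-y)$, and the platoon does remain shorter than $H$ on $[0,T]$. Hence $\tilde q(T,\cdot)=q(T,\cdot)$ for every such $H$.

## 5. Open problems

The alternatives (A) and (B) enter Theorems 3.4 and 3.6 only to show that the kernels are proportional near the origin. We do not know whether this remains true when both the datum and the kernels are arbitrary.

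The datum in Example 4.2 is not integrable. Uniqueness is open for integrable data whose support is unbounded to the right. It is also open for targets that are not attainable.

Example 4.1 uses the scale invariance of a kernel that is constant near the origin. For other reference controls, such as those with an exponential kernel, Hölder stability may hold. It would also be useful to know how the constant in Theorem 3.3 grows in the singular limit, since Remark 3.7 shows that uniqueness can be lost there.
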